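\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\go}{\rightsquigarrow}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
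\DeclareMathOperator{\dv}{div}

\begin{document}

\title{All viable closed sets of stochastic porous media and $p$-Laplace
equations with slow diffusion and non-degenerate linear noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine every deterministic closed set which is viable for
\[
dX_t=A(X_t)\,dt+X_t\,dW_t
\]
on a smooth bounded domain of $\R^d$, with Dirichlet conditions. Here $A$ is a
porous media or $p$-Laplace operator in the slow diffusion range, possibly with
odd lower order perturbations, and $W$ is spatially regular and non-degenerate.
The constraint may couple any finite number of solutions driven by the same
noise, and it need not be convex, smooth or local. For $d\ge2$, the viable sets
are exactly the unions of cones defined by inequalities $\pm x_i\le\pm x_j$. In
particular, a single solution has five nonempty viable closed sets. Moreover, at
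any fixed positive time and on any finite set of initial data, the solution map
approximates every odd order-preserving map with positive probability. For
$d=1$, the viable sets are described by two rewriting rules acting on the
crossing pattern of the solutions. In all dimensions we compute the support of
the joint law of the solutions.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

Viability theory asks which constraints on the state are respected by a given
dynamics. Since Nagumo, the usual answer is a test to be applied to one set at a
time: the coefficients must be tangent to it. Aubin and Da Prato \cite{AD}
brought this principle to It\^o equations. In infinite dimensions, criteria of
this kind were obtained by Nakayama \cite{Nak} for semilinear equations, by
Tappe \cite{Tap} for convex cones, and by Abi Jaber and Tappe \cite{AT} for
non-Lipschitz coefficients. State constraints for stochastic porous media were
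studied by Ciotir, Goreac and Munteanu \cite{CGM}.

Our starting point is the paper of Ciotir, Ionescu and Rotenstein \cite{CIR}.
They consider variational equations with a nonlinear drift and a linear noise,
among them divergence-type and porous media models, and propose tangency
conditions for arbitrary closed constraints (see Remark \ref{rem:CIR}). This
setting raises a question which a tangency test leaves open: \emph{which sets
are in fact viable?} The known examples come from the maximum principle.
Solutions keep their sign, ordered solutions stay ordered and, on an interval,
the number of crossings of two solutions does not increase \cite{Ang}. One would
like to know whether there are others, for instance nonconvex or nonlocal ones.
For constraints imposed pointwise on deterministic parabolic systems, the
classical answer is due to Chueh, Conley and Smoller \cite{CCS}. We know of no
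classification of arbitrary closed constraints for a quasilinear stochastic
equation.

The question amounts to computing the support of the law of the solutions.
Theorems of Stroock--Varadhan type \cite{SV}, available for locally monotone
equations \cite{KKM}, identify the support with the closure of a reachable set,
but they do not determine that set. For linear noise the control acts
multiplicatively. In dimension one, Cannarsa, Floridia and Khapalov \cite{CFK}
steer a semilinear heat equation between states with the same sequence of signs;
see also Floridia, Nitsch and Trombetti \cite{FNT}. In higher dimensions,
Khapalov \cite{Kha} treats sign changes across hyperplanes in a box, and Duca,
Pozzoli and Urbani \cite{DPU} treat states with the same sign on a torus. These
are the closest results that we know. They concern a single solution of an
equation with linear diffusion.

\subsection{Contributions}

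We solve the classification problem for slow porous media and $p$-Laplace
diffusions with a non-degenerate linear noise. Since a comparison theorem is a
viability statement about two solutions, we allow constraints on any number $n$
of solutions driven by the same noise. For $d\ge2$ the answer is a converse of
the comparison principle:
\begin{quote}
$(x_1,\dots,x_n)$ is carried arbitrarily close to $(y_1,\dots,y_n)$ with
positive probability, at any prescribed positive time, if and only if the $y_i$
satisfy every inequality $\pm x_i\le\pm x_j$ which the $x_i$ satisfy.
\end{quote}
The signs are present because the equation is odd. It follows that for each $n$
there are only finitely many viable closed sets. This rigidity is caused by the
nonlinearity, since the stochastic heat equation preserves every linear
inequality between its solutions. For $d=1$ there are further viable sets, and
we describe all of them.

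The proof uses the equation to compute. The noise can concentrate the solutions
into point masses, which then spread as Barenblatt solutions. The radius of such
a solution increases with its mass, so that reading it away from the centre
applies a threshold to the mass. Its height is a power $\theta<1$ of the mass,
so that reading it repeatedly at the centre retains only the sign. In this way
we obtain signals with values in $\{-1,0,1\}$. A single realization of the noise
can copy, move and add these signals for all $n$ solutions at once. For $d\ge2$
these operations generate every odd monotone map.

Several ingredients are borrowed. The alternation of fast multiplications and
free diffusion comes from multiplicative control theory \cite{CFK,DPU}. The
exponential change of unknown is that of Barbu and R\"ockner \cite{BR}. The
majority argument in Lemma \ref{lem:alg} is due to Baker and Pixley \cite{BP}.
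Ensemble control as a means of approximating maps appears in \cite{AS}, and
monotone interpolation by threshold networks in \cite{MR}. The one-dimensional
invariance argument is a form of the braid monotonicity of Ghrist, van den Berg
and Vandervorst \cite{GVV}.

Section \ref{sec:frame} contains the hypotheses and some examples. The results
are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. A
deterministic lemma needed for $d=1$ is proved in the Appendix.

\section{Framework and spaces setup}\label{sec:frame}

Let $\OO\subset\R^d$ be bounded, open and connected, with smooth boundary. If
$d=1$ we take $\OO=(0,1)$. Fix $p>2$ and put $p'=p/(p-1)$. We work in one of two
Gelfand triples $V\subset H\subset V^*$:
\[
\begin{array}{llll}
\text{(a)}& V=W^{1,p}_0(\OO), & H=L^2(\OO), & A(u)=\dv a(\nabla u)+f(u),\\[3pt]
\text{(b)}& V=L^p(\OO), & H=H^{-1}(\OO), & A(u)=\Delta a(u).
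\end{array}
\]
In case (b) this means $\langle A(u),v\rangle=-\int_\OO a(u)v$. In both cases
$V\subset L^2(\OO)$ and the embedding $V\subset H$ is compact. Inequalities
between elements of $H$ are understood in the sense of distributions.

\medskip\noindent\textbf{Hypotheses I.}
\begin{itemize}
\item[$(H_1)$] (\emph{Slow diffusion}) The map $a$, defined on $\R^d$ in case
(a) and on $\R$ in case (b), has the form $a(r)=|r|^{p-2}r+a_1(r)$. Here $a_1$
is continuous, odd and monotone, and $|a_1(r)|=o(|r|^{p-1})$ as $|r|\to\infty$.
\item[$(H_2)$] (\emph{Reaction}) In case (a), $f:\R\to\R$ is odd and Lipschitz.
In case (b) we put $f=0$.
\end{itemize}
We write $A_0$ for the operator with $a_1=0$ and $f=0$. The operator
$A:V\to V^*$ is odd and continuous, and there are $c,L,C>0$ such that
\begin{equation}\label{mon}
\langle A(u)-A(v),u-v\rangle\le L\|u-v\|_H^2-c\|u-v\|_V^p,\qquad
\|A(u)\|_{V^*}\le C(1+\|u\|_V^{p-1}).
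\end{equation}
By Young's inequality,
\begin{equation}\label{coer}
\langle A(u),u-v\rangle\le L\|u-v\|_H^2-\tfrac c2\|u-v\|_V^p+C(1+\|v\|_V^p).
\end{equation}
We denote by $S_t$ and $S^0_t$ the semigroups on $H$ generated by $y'=A(y)$ and
$y'=A_0(y)$.

Let $E=H^s(\OO)$ for an integer $s>d/2+2$. This Hilbert space is a Banach algebra
contained in $C^2(\overline\OO)$. Multiplication by $\phi\in E$ is bounded on $H$
and on $V$, and its adjoint $\phi^*$ in $H$ is bounded on $V$. All three norms
are at most $C\|\phi\|_E$. In case (b), the last assertion follows from
$\phi^*v=\Delta(\phi\Delta^{-1}v)$ and elliptic $L^p$ regularity. The noise is
$W_t=\sum_k\sigma_k\beta^k_t$, where the $\beta^k$ are independent Brownian
motions on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$.

\medskip\noindent\textbf{Hypotheses II.}
\begin{itemize}
\item[$(H_3)$] (\emph{Regularity}) $\sum_k\|\sigma_k\|_E^2<\infty$.
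\item[$(H_4)$] (\emph{Non-degeneracy}) Every function in $C_c(\OO)$ is a uniform
limit of elements of $\Sigma:=\operatorname{span}\{\sigma_k\}$.
\end{itemize}
Thus $W$ is an $E$-valued Wiener process, and $\mu:=\sum_k\sigma_k^2\in E$. We
study the It\^o equation
\begin{equation}\label{spde}
dX_t=A(X_t)\,dt+X_t\,dW_t,\qquad X_0=x\in H.
\end{equation}

\begin{theorem}[Pardoux, Krylov--Rozovskii; see {\cite[Chapter 4]{LR}}]
Under $(H_1)$--$(H_3)$, equation \eqref{spde} has a unique solution $X^x$, which
belongs to $L^p(\Omega\times(0,T);V)\cap L^2(\Omega;C([0,T];H))$ for every $T$.
\end{theorem}

It\^o's formula for the square of the norm \cite[Theorem 4.2.5]{LR} and
\eqref{mon} give
\begin{equation}\label{dep}
\sup_{t\le T}\E\|X^x_t-X^{x'}_t\|_H^2+\E\int_0^T\|X^x_t-X^{x'}_t\|_V^p\,dt
\le C_T\|x-x'\|_H^2 .
\end{equation}
For $\bx=(x_1,\dots,x_n)\in H^n$ we put $\bX^\bx=(X^{x_1},\dots,X^{x_n})$, with
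the same $W$ in all components. Operators act on such tuples componentwise, and
\eqref{mon}, \eqref{coer}, \eqref{dep} remain true in $V^n\subset H^n$.

\subsection{Some motivating examples}

\begin{example}[\textbf{Porous media}]
For $m>1$ and $\nu\ge0$, the equation
\[
dX_t=\Delta\big(|X_t|^{m-1}X_t+\nu X_t\big)\,dt+X_t\,dW_t
\]
falls under case (b), with $p=m+1$. See \cite{BDR} for this model.
\end{example}

\begin{example}[\textbf{Divergence-type drift}]
Case (a) contains $A(u)=\dv(|\nabla u|^{p-2}\nabla u)+\nu\Delta u+f(u)$, with
$\nu\ge0$. One may take for $f$ the saturated reactions $-\tanh u$ and
$-u/(1+|u|)$ considered in \cite{CIR}.
\end{example}

\begin{example}[\textbf{The usual noise}]
Let $\sigma_k=\lambda_ke_k$, where $(e_k)$ is the Dirichlet eigenbasis and the
numbers $\lambda_k\ne0$ decay fast enough for $(H_3)$. Then $(H_4)$ holds,
because the eigenfunction expansion of a function in $C_c^\infty(\OO)$ converges
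uniformly.
\end{example}

\section{Main viability results}\label{sec:main}

Hypotheses I and II are in force from now on, and $n\ge1$ is arbitrary. We write
$\supp\bX^\bx_T$ for the support in $H^n$ of the law of $\bX^\bx_T$.

\begin{definition}
A deterministic closed set $K\subset H^n$ is \textbf{viable} if, for every
$\bx\in K$, almost surely $\bX^\bx_t\in K$ for all $t\ge0$.
\end{definition}

Let $\Lambda$ be the finite set of linear forms $\xi\mapsto\pm\xi_i\pm\xi_j$ on
$\R^n$, where the signs are independent and $i=j$ is allowed. For
$\Gamma\subset\Lambda$ and $\bx\in H^n$, put
\[
K_\Gamma=\{\by\in H^n:\ \ell(\by)\ge0\text{ for all }\ell\in\Gamma\},\qquad
\Gamma(\bx)=\{\ell\in\Lambda:\ \ell(\bx)\ge0\}.
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$. Then $\supp\bX^\bx_T=K_{\Gamma(\bx)}$ for every $\bx\in H^n$ and
$T>0$. For a closed set $K\subset H^n$, the following are equivalent.
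\begin{itemize}
\item[i)] $K$ is viable.
\item[ii)] For every $\bx\in K$ there is $T>0$ with $\PP(\bX^\bx_T\in K)=1$.
\item[iii)] $K$ is a union of cones $K_\Gamma$.
\end{itemize}
In particular, for $n=1$ the nonempty viable closed sets are
\[
\{0\},\qquad\{x\ge0\},\qquad\{x\le0\},\qquad\{x\ge0\}\cup\{x\le0\},\qquad H .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$ and $T>0$. A map $\Psi:H\to H$ is odd and order-preserving if and only
if
\[
\PP\Big(\max_{x\in F}\|X^x_T-\Psi(x)\|_H<\varepsilon\Big)>0
\]
for every nonempty finite set $F\subset H$ and every $\varepsilon>0$.
\end{corollary}

On an interval, the order in which the solutions cross also matters. For
$F\subset\R^n$, put
\[
[F]=\{\eta\in\R^n:\ \ell(\eta)\ge0\text{ for every }\ell\in\Lambda
\text{ which is nonnegative on }F\},
\]
and write $[\xi]=[\{\xi\}]$. A \emph{list} is a finite nonempty sequence of
vectors of $\R^n$.

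\begin{definition}
A \textbf{sample} of $\bx\in H^n$ is a list
$(\int\bx\varphi_1,\dots,\int\bx\varphi_N)$, where the
$\varphi_j\in C^1_c(\OO)$ are nonnegative and nonzero, and the integrals denote
distributional pairings. If $d=1$, and only then, we require that
$\supp\varphi_j$ lie strictly to the left of $\supp\varphi_{j+1}$.

We denote by $\LL(\bx)$ the set of lists obtained from samples of $\bx$ by finitely
many applications of the following rules:
\begin{itemize}
\item[$(R_1)$] replace an entry $\xi$ by a list of elements of $[\xi]$;
\item[$(R_2)$] replace two consecutive entries by their sum.
\end{itemize}
Finally, $\CC(\bx)$ is the set of $\by\in H^n$ all of whose samples belong to
$\LL(\bx)$.
\end{definition}

By $(R_1)$, whether a list $(\xi^j)$ belongs to $\LL(\bx)$ depends only on the signs
of the numbers $\ell(\xi^j)$, $\ell\in\Lambda$. Note that $\CC(\bx)$ involves
neither the coefficients nor the noise.

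\begin{theorem}\label{thm:all}
Let $d\ge1$. Then $\supp\bX^\bx_T=\CC(\bx)$ for every $\bx\in H^n$ and $T>0$. A closed
set $K\subset H^n$ is viable if and only if $\CC(\bx)\subset K$ for all $\bx\in K$.
\end{theorem}

\begin{remark}
Let $d=1$. For $n=1$, the rules say that the alternating sequence of signs of a
list may be replaced by any alternating subsequence. Thus Sturm's principle is the
only constraint. For $n=3$ there are constraints which are not bounds on numbers of
crossings. Consider the triples with $x_1\le x_3$ which have no sample $(\xi,\eta)$
with $\xi_2>\xi_3$ and $\eta_1>\eta_2$. Rule $(R_2)$ cannot create such an ordered
pair of entries. Neither can $(R_1)$, since no entry satisfies
$\xi_1>\xi_2>\xi_3$. So these triples form a viable set.
\end{remark}

In \cite{CIR} the constraints are closed in $V$. This produces no new examples.

\begin{theorem}\label{thm:V}
Let $d\ge1$ and let $K$ be a closed subset of $V^n$. Then $\bX^\bx_t\in K$ holds
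$dt\otimes\PP$-a.e., for every $\bx\in K$, if and only if $K=K'\cap V^n$ for a viable
closed set $K'\subset H^n$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} fails for $p=2$, because $\{x_1=2x_2\}$ is viable for the
heat equation. It also fails without $(H_4)$: if $A=A_0$, and if $\OO$ and all the
$\sigma_k$ are symmetric under a reflection, then the symmetric functions form a
viable set. We make no claim for $p<2$ or for finite-dimensional noise.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

We need six lemmas, of which Lemma \ref{lem:key} is the central one. The letter $C$
denotes constants which may change from line to line.

For $s\ge0$ put $\Theta_s(r)=\sgn(r)\one_{\{|r|>s\}}$. Scalar functions act on
vectors coordinatewise. We call the vectors $\Theta_s\xi$ the \emph{thresholds} of
$\xi$, and the elements of $\{-1,0,1\}^n$ \emph{ternary}.

\begin{lemma}\label{lem:alg}
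\begin{itemize}
\item[(i)] $[\xi]$ is the convex cone generated by the thresholds of $\xi$.
\item[(ii)] If a nonempty convex cone $Q\subset\R^n$ contains the thresholds of its
elements, then $Q=[Q]$.
\item[(iii)] The lists of a given length in $\LL(\bx)$ form a closed set, and
$\CC(\bx)$ is closed. For each list, the set of $\bu\in H^n$ such that $\LL(\bu)$
contains it is open.
\item[(iv)] If $d\ge2$, then $\CC(\bx)=K_{\Gamma(\bx)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The relation $\eta\in[\xi]$ says that $\pm\xi_i\mapsto\pm\eta_i$ is a well defined,
odd, nondecreasing function on the finite set $\{\pm\xi_i\}$. Such functions are
exactly the nonnegative combinations of the $\Theta_s$.

(ii) For $n=1$ this is immediate. For $n=2$, by (i), $Q$ is generated by its ternary
vectors. Any cone generated by ternary vectors of $\R^2$ is an intersection of sets
$\{\ell\ge0\}$, $\ell\in\Lambda$, so $Q=[Q]$.

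Let $n\ge3$. By (i) it suffices to show that a ternary $\eta\in[Q]$ belongs to $Q$. We
prove by induction on $|I|$ that, for each $I\subset\{1,\dots,n\}$, some ternary element
of $Q$ agrees with $\eta$ on $I$. For $|I|\le2$, apply the previous cases to the
projection of $Q$ on these coordinates, and then apply $\Theta_0$. For $|I|\ge3$, choose
distinct $i_1,i_2,i_3\in I$, and ternary $\zeta^k\in Q$ which agree with $\eta$ on
$I\setminus\{i_k\}$. The vector
\[
\Theta_0\big(\Theta_1(\zeta^1+\zeta^2)+\Theta_1(\zeta^2+\zeta^3)
+\Theta_1(\zeta^3+\zeta^1)\big)
\]
belongs to $Q$. For $r,r'\in\{-1,0,1\}$, the number $\Theta_1(r+r')$ equals $r$ if $r=r'$,
and $0$ otherwise. Hence, in each coordinate where two of the $\zeta^k$ agree, the
displayed vector takes their common value. It therefore agrees with $\eta$ on $I$.

(iii) If $\xi'$ is close enough to $\xi$, then $\ell(\xi)<0$ implies $\ell(\xi')<0$ for all
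$\ell\in\Lambda$, so that $\xi\in[\xi']$. Thus a list can be obtained by $(R_1)$ from every
sufficiently close list. Since samples with fixed test functions depend continuously
on the state, the three assertions follow.

(iv) Let $F$ be the set of samples of $\bx$ of length one. A form $\ell\in\Lambda$ is
nonnegative on $F$ exactly when $\ell\in\Gamma(\bx)$. The rules keep all entries in
$[F]$. As $d\ge2$, the set $\LL(\bx)$ is stable under concatenation. Its lists of length
one therefore form a convex cone, which contains $F$ and is stable under thresholds. By
(ii) this cone is $[F]$. So $\LL(\bx)$ consists of all lists with entries in $[F]$, which
proves (iv).
\end{proof}

The next lemma gives the upper bound for the support.

\begin{lemma}\label{lem:inv}
Let $K\subset H^n$ be closed, with $0\in K$. If $S_tK\subset K$ and $e^\phi K\subset K$ for
all $t\ge0$ and $\phi\in E$, then $K$ is viable.
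\end{lemma}

\begin{proof}
We write $H,V$ for $H^n,V^n$, and put
$\rho(u)=\operatorname{dist}_H(u,K)^2\le\|u\|_H^2$. We first show that for each $u\in V$
there is $w\in K\cap V$ with
\begin{equation}\label{proj}
\|u-w\|_H^2=\rho(u),\qquad\|w\|_V^p\le C(1+\|u\|_V^p),\qquad
\langle A(u),u-w\rangle\le L\rho(u).
\end{equation}
For $0<h\le1$ choose $v\in K$ with $\|v-u\|_H^2\le\rho(u)+h^2$. We have
\[
\tfrac d{ds}\|S_sv-u\|_H^2=2\langle A(S_sv),S_sv-u\rangle,\qquad
\|S_hv-u\|_H^2\ge\rho(u).
\]
Hence, for some $s\le h$, the point $w_h=S_sv$ lies in $K\cap V$ and satisfies
$\langle A(w_h),w_h-u\rangle\ge-h$. By \eqref{coer} and Gronwall's lemma,
$\|w_h-u\|_H^2\to\rho(u)$ as $h\to0$. Then \eqref{coer} gives
$\limsup\|w_h\|_V^p\le C(1+\|u\|_V^p)$, and \eqref{mon} gives
$\langle A(u),u-w_h\rangle\le h+L\|u-w_h\|_H^2$. A subsequence converges weakly in $V$ and
strongly in $H$, and its limit satisfies \eqref{proj}.

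The points $w$ satisfying \eqref{proj} form a compact subset of $H$, which depends upper
semicontinuously on $u\in V$. So there is a Borel selection $w=\pi(u)$. By Kuratowski's
theorem it is also Borel with values in $V$.

Let $X$ start in $K$. Put $g(t)=\E\rho(X_t)$ and $m(t)=1+\E\|X_t\|_V^p$. The function $g$
is continuous and $m$ is locally integrable. If $m(t)<\infty$, the process
\[
Y_s=\exp\big(W_s-W_t-\tfrac12(s-t)\mu\big)\,\pi(X_t),\qquad t\le s\le t+1,
\]
stays in $K$ and solves $dY=Y\,dW$. By independence of the increments and Fernique's
theorem, $\E\|Y_s\|_V^p\le Cm(t)$, and $Y_s\to\pi(X_t)$ in $L^p(\Omega;V)$ as
$s\downarrow t$. It\^o's formula for $\|X-Y\|_H^2$ yields
\[
\frac{g(t+h)-g(t)}h\le\frac1h\int_t^{t+h}
\E\big[2\langle A(X_s),X_s-Y_s\rangle+C\|X_s-Y_s\|_H^2\big]\,ds .
\]
The right side is at most $C\big(m(t)+h^{-1}\int_t^{t+h}m\big)$, and this bound converges
in $L^1_{\rm loc}$ as $h\to0$. Almost every $t$ is a Lebesgue point, of order $p$ and $p'$
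respectively, of $s\mapsto X_s\in L^p(\Omega;V)$ and $s\mapsto A(X_s)\in L^{p'}(\Omega;V^*)$.
At such $t$ the right side tends to
\[
\E\big[2\langle A(X_t),X_t-\pi(X_t)\rangle+C\rho(X_t)\big]\le Cg(t).
\]
Integrating in $t$ and using Fatou's lemma, we get $g(T)\le C\int_0^Tg$ for all $T$. Thus
$g=0$, and viability follows from the continuity of the paths.
\end{proof}

For the lower bound we use controls. A \emph{control} is a piecewise constant function
$q$ of time with values in $\Sigma$. Let $\by^q(t;\bx)$ be the variational solution of
\begin{equation}\label{ctrl}
\by'=A(\by)+\big(q-\tfrac12\mu\big)\by,\qquad\by(0)=\bx .
\end{equation}

\begin{lemma}\label{lem:supp}
For every control $q$, we have $\by^q(T;\bx)\in\supp\bX^\bx_T$.
\end{lemma}

\begin{proof}
Put $N_t=\int_0^tq\,ds-W_t$. The path $\int_0^\cdot q$ belongs to the Cameron--Martin space
of $W$, so $\Omega_\varepsilon=\{\sup_{t\le T}\|N_t\|_E\le\varepsilon\}$ has positive
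probability.

Let $X$ and $y$ be corresponding components of $\bX^\bx$ and $\by^q$, and put $Z=e^NX$. In
$E$ we have $de^N=e^N(q+\mu/2)\,dt-e^N\,dW$. For $v\in V$, apply the polarized It\^o formula
to $(X,(e^N)^*v)_H$; the required moments are finite by Fernique's theorem. The stochastic
integrals cancel, and we obtain
\[
\langle Z',v\rangle=\langle A(X),(e^N)^*v\rangle+\big((q-\tfrac12\mu)Z,v\big)_H .
\]
In particular, almost surely $Z\in L^p(0,T;V)$, $Z'\in L^{p'}(0,T;V^*)$, and
\[
\tfrac12\tfrac d{dt}\|Z-y\|_H^2\le
\langle A(X),(e^N)^*(Z-y)\rangle-\langle A(y),Z-y\rangle+C\|Z-y\|_H^2 .
\]
On $\Omega_\varepsilon$, with $\varepsilon\le1$, both test vectors differ from $X-y$ by at
most $C\varepsilon(\|X\|_V+\|y\|_V)$ in $V$. By \eqref{mon}, the first two terms on the
right add up to at most
\[
L\|X-y\|_H^2-c\|X-y\|_V^p+C\varepsilon\big(1+\|X-y\|_V^p+\|y\|_V^p\big).
\]
Also $\|X-y\|_H\le C\|Z-y\|_H+C\varepsilon\|y\|_H$. For small $\varepsilon$, Gronwall's lemma
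gives $\|X_T-y(T)\|_H^2\le C\varepsilon$ on $\Omega_\varepsilon$, with $C$ deterministic. The
event is the same for all components.
\end{proof}

For $T\ge0$, write $\bx\go_T\by$ if there are controls $q_k$ and times $t_k\to T$ such that
$\by^{q_k}(t_k;\bx)\to\by$ in $H^n$. We abbreviate $\go_0$ to $\go$. For fixed $\bx$, this
relation is closed in $(T,\by)$. For a fixed control, the solution of \eqref{ctrl} is a
Lipschitz function of the initial state. Therefore $\bx\go_T\by$ and $\by\go_{T'}\bw$ imply
$\bx\go_{T+T'}\bw$.

\begin{lemma}\label{lem:zero}
Let $\bu\in L^2(\OO)^n$.
\begin{itemize}
\item[(i)] If $g\ge0$ is measurable and $g\bu\in L^2(\OO)^n$, then $\bu\go g\bu$.
\item[(ii)] $\bu\go S^0_t\bu$ for every $t\ge0$.
\item[(iii)] If $\bu\go\bw_k$ and $\bw_k\to\bw$ weakly in $L^2(\OO)^n$, then $\bu\go\bw$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi\in\Sigma$ and $0<\tau\le1$, and let $\by$ be the trajectory from $\bu$ with
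control $\phi/\tau$. For $\tilde\bu\in V^n$ put $\bv(t)=e^{t\phi/\tau}\tilde\bu$. By
\eqref{coer},
\[
\tfrac d{dt}\|\by-\bv\|_H^2\le C\tau^{-1}\|\by-\bv\|_H^2+C_{\tilde\bu}
\quad\text{on }[0,\tau],
\]
with constants independent of $\tau$. Hence
$\|\by(\tau)-e^\phi\tilde\bu\|_H^2\le C\|\bu-\tilde\bu\|_H^2+C_{\tilde\bu}\tau$. Letting
$\tau\to0$ and then $\tilde\bu\to\bu$, we obtain $\bu\go e^\phi\bu$. By $(H_4)$, each bounded
$g\ge0$ is a bounded a.e.\ limit of such functions $e^\phi$. The general case follows by
truncation.

(ii) For integers $\lambda\ge1$ put $A_\lambda(v)=\lambda^{1-p}A(\lambda v)$. These operators
satisfy \eqref{mon} uniformly in $\lambda$. By Hypotheses I, $A_\lambda(v)\to A_0(v)$ in $V^*$
for each $v\in V$. The function $\bv_\lambda(t)=\lambda^{-1}\by^0(\lambda^{2-p}t;\lambda\bu)$
solves $\bv_\lambda'=A_\lambda(\bv_\lambda)-\frac12\lambda^{2-p}\mu\bv_\lambda$. With
$\bv(t)=S^0_t\bu$, it follows that
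\[
\tfrac d{dt}\|\bv_\lambda-\bv\|_H^2\le C\|\bv_\lambda-\bv\|_H^2
+C\|A_\lambda(\bv)-A_0(\bv)\|_{V^*}^{p'}+C\lambda^{2-p}\|\bv\|_H^2 .
\]
By dominated convergence, $\bv_\lambda(t)\to\bv(t)$. For almost every $t$, all the
$\bv_\lambda(t)$ belong to $V^n$. Using (i) with $g=\lambda$ and then with $g=1/\lambda$, we
get $\bu\go_{\lambda^{2-p}t}\bv_\lambda(t)$. Since $p>2$, this proves (ii) for almost every
$t$, and so for every $t$.

(iii) The paths $S^0_\cdot\bw_k$ are bounded in $L^p(0,1;V^n)$, and their derivatives are
bounded in $L^{p'}(0,1;(V^*)^n)$. By the Aubin--Lions lemma, a subsequence converges weakly in
these spaces, and strongly in $H^n$ at almost every time. The limit $\bv$ is continuous in
$H^n$, with $\bv(0)=\bw$. By (ii), $\bu\go\bv(t)$ for almost every $t$. Let $t\to0$.
\end{proof}

We now recall some classical facts about $\partial_tu=A_0(u)$ on $\R^d$; see \cite{Vaz} for
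case (b), and \cite{DiB,KV88} for case (a). A bounded, compactly supported datum $w$ has a
unique energy solution $P_tw$, which remains bounded and compactly supported. The semigroup
$P_t$ is odd, preserves order and the integral, and is a contraction in $L^1$. Put
\[
\frac1\kappa=\begin{cases}d(p-2)+p&\text{in case (a)},\\ d(p-2)+2&\text{in case (b)},\end{cases}
\qquad\theta=1-d\kappa(p-2)\in(0,1).
\]
The scaling $u\mapsto\varepsilon^{-d}u(\varepsilon^{-1/\kappa}t,z/\varepsilon)$ preserves
solutions. It fixes the Barenblatt solution of mass $M$, which is $U_0=0$ for $M=0$, and
otherwise
\begin{equation}\label{bar}
U_M(t,z)=\sgn(M)|M|^\theta t^{-d\kappa}\,\Phi\Big(\frac{|z|}{R(t,M)}\Big),\qquad
R(t,M)=R_0\big(|M|^{p-2}t\big)^\kappa .
\end{equation}
Here $R_0>0$, and $\Phi$ is continuous, nonincreasing, positive on $[0,1)$ and zero on
$[1,\infty)$. In particular $U_M$ is nondecreasing in $M$. For $w\ge0$ one has
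\begin{equation}\label{asym}
\lim_{t\to\infty}\|P_tw-U_M(t)\|_{L^1(\R^d)}=0,\qquad M=\int w .
\end{equation}
This is due to Friedman and Kamin \cite{FK} in case (b) (see also \cite[Chapter 18]{Vaz}), and
to Kamin and V\'azquez \cite{KV88} in case (a). We need it for signed data. For porous media
this is known \cite{KV91}; the following argument covers both cases.

\begin{lemma}\label{lem:sign}
Formula \eqref{asym} holds for every bounded, compactly supported $w$.
\end{lemma}

\begin{proof}
By oddness we may assume $M\ge0$. Put $\nu(t)=\int(P_tw)^-$. Since
$\|P_tw\|_{L^1}=M+2\nu(t)$, the function $\nu$ decreases to a limit $\nu_\infty$. Fix $s$ and
put $u=P_sw$. By comparison, $|P_tu|\le\max\{P_t(u^+),P_t(u^-)\}$. By \eqref{asym} and the
monotonicity of $U_M$ in $M$, the integral of the right side tends to $M+\nu(s)$. Thus
$2\nu_\infty\le\nu(s)$ for every $s$, and $\nu_\infty=0$.

Now $\|P_tu-P_t(u^+)\|_{L^1}\le\nu(s)$, $\|U_{M+\nu(s)}(t)-U_M(t)\|_{L^1}=\nu(s)$, and
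$\|U_M(t)-U_M(t+s)\|_{L^1}\to0$. Applying \eqref{asym} to $u^+$, we find that the upper limit in
\eqref{asym} for $w$ is at most $2\nu(s)$. Let $s\to\infty$.
\end{proof}

A finite family of points, or of closed balls, is called \emph{admissible} if its members are
pairwise disjoint, lie in $\OO$ and, when $d=1$, are numbered from left to right. We write
$D(z,r)$ for the closed ball with centre $z$ and radius $r$.

\begin{lemma}\label{lem:key}
Let $\bu\in L^2(\OO)^n$ and $(\xi^1,\dots,\xi^N)\in\LL(\bu)$. Then
\begin{equation}\label{att}
\bu\go\sum_j\xi^j\one_{D_j}\quad\text{for every admissible family of balls }D_1,\dots,D_N .
\end{equation}
\end{lemma}

\begin{proof}
Call a list \emph{attainable} if it satisfies \eqref{att}. For $\xi\in\R^n$ write
$U_\xi=(U_{\xi_1},\dots,U_{\xi_n})$. Call $(\xi^j)$ \emph{available} at the admissible points
$(z_j)$ if
\begin{equation}\label{avail}
\bu\go\sum_jU_{\xi^j}(t,\cdot-z_j)
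\end{equation}
for every $t>0$ such that the balls $D(z_j,R(t,|\xi^j|_\infty))$ are admissible.

A sum of solutions on $\R^d$ whose supports are disjoint and contained in $\OO$ is, by
uniqueness, a trajectory of $S^0$. By Lemma \ref{lem:zero}(ii), it is therefore enough to check
\eqref{avail} for small $t$. Also, admissibility is an open condition, so the lists available at
given points form a closed set.

\smallskip\noindent\emph{1. Concentration.} Let $\bw_j^\varepsilon:\R^d\to\R^n$ be uniformly
bounded and supported in the unit ball, and let them converge in $L^1$ to $\bw_j$ as
$\varepsilon\to0$. Suppose that
\[
\bu\go\sum_j\varepsilon^{-d}\,\bw_j^\varepsilon\big((\cdot-z_j)/\varepsilon\big)
\]
for all small $\varepsilon$. We claim that $(\int\bw_j)_j$ is available at $(z_j)$.

Let $w^\varepsilon\to w$ be one component of one of these profiles, and let $v^\varepsilon$ be the
solution on $\R^d$ with datum $\varepsilon^{-d}w^\varepsilon(\cdot/\varepsilon)$. For a fixed large
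$M$ we have $|w^\varepsilon|\le U_M(1)$. By scaling, comparison and Lemma \ref{lem:sign},
\[
|v^\varepsilon(t)|\le U_M(t+\varepsilon^{1/\kappa}),\qquad
\|v^\varepsilon(t)-U_{\int w}(t)\|_{L^1}\le\|w^\varepsilon-w\|_{L^1}+o(1)
\]
for each $t>0$, as $\varepsilon\to0$. The first bound keeps the translated supports disjoint and
inside $\OO$ when $t$ and $\varepsilon$ are small. It also turns the $L^1$ convergence into $L^2$
convergence. Lemma \ref{lem:zero}(ii) now gives \eqref{avail} for small $t$.

\smallskip\noindent\emph{2. Reading.} Suppose that $\bu\go\bw\in L^2(\OO)^n$, that $(z_j)$ are
admissible Lebesgue points of $\bw$, and that $c_j\ge0$. Then $(c_j\bw(z_j))$ is available at
$(z_j)$. Indeed, by Lemma \ref{lem:zero}(i) we may multiply $\bw$ by
\[
\one_{\{|\bw|\le b\}}\sum_j\frac{c_j}{|D(z_j,\varepsilon)|}\one_{D(z_j,\varepsilon)},
\qquad\text{where }b>\max_j|\bw(z_j)|,
\]
and then apply part 1. The function in \eqref{avail} is continuous, so it can be read at any
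admissible points. Note also that an attainable list is available at all admissible points.

\smallskip\noindent\emph{3. Saturation.} Let $(\xi^j)$ be available at $(z_j)$. Reading
\eqref{avail} at the centres and using \eqref{bar}, we see that $(\sgn(\xi^j)|\xi^j|^\theta)$ is
available at $(z_j)$. Iterate this. Since $\theta^k\to0$, closedness shows that $(\Theta_0\xi^j)$
is available at $(z_j)$.

\smallskip\noindent\emph{4. Thresholds.} Let $(\xi^j)$ be available at $(z_j)$, and replace each
$\xi^j$ by any list of its thresholds. We claim that the resulting list is available at some
points.

Fix a small $t$. For $z$ close to $z_j$, the odd function $M\mapsto U_M(t,z-z_j)$ is strictly
increasing on $\{0,\pm\xi^j_1,\dots,\pm\xi^j_n\}$. So $U_{\xi^j}(t,z-z_j)$ has the same set of
thresholds as $\xi^j$. By reading at several such points near each $z_j$, we reduce the claim to
the case of one threshold $\Theta_{s_j}\xi^j$ for each $j$, with $0\le s_j\le|\xi^j|_\infty$.

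Now read \eqref{avail} at points $z_j'$ with $|z_j'-z_j|=R(t,s_j)$. These points are admissible. By
\eqref{bar}, the $i$-th coordinate at $z_j'$ vanishes if $|\xi^j_i|\le s_j$, and has the sign of
$\xi^j_i$ otherwise. Part 3 gives the claim.

\smallskip\noindent\emph{5. Transport.} A list of ternary vectors which is available at some points
$(z_j)$ is attainable. To see this, note that $U_{M\xi}=\xi U_M$ for ternary $\xi$ and $M>0$. Suppose
that the balls $D(z_j,r)$ are admissible, and choose $t$ with $R(t,1)=r$. By part 2, the same list is
available at any points $z_j'$ with $|z_j'-z_j|<r$.

The set of admissible $N$-tuples of points is path connected. For $d=1$ it is convex, and for $d\ge2$
this follows because removing finitely many points does not disconnect $\OO$. Along a given path one
can use a fixed $r>0$. Hence the list is available at all admissible points.

Given admissible balls $D_j=D(z_j,r_j)$, choose $M_j>0$ with $R(1,M_j)=r_j$. By part 2, $(M_j\xi^j)$ is
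available at $(z_j)$, so that $\bu\go\sum_j\xi^jU_{M_j}(1,\cdot-z_j)$. The $j$-th profile is positive
in the interior of $D_j$, and Lemma \ref{lem:zero}(i) gives \eqref{att}.

\smallskip\noindent\emph{6. Rule $(R_1)$.} Let $(\xi^j)$ be available at some points. Let $(\eta^k)$ be
obtained by replacing each $\xi^j$ by a list of elements of $[\xi^j]$. We claim that $(\eta^k)$ is
attainable.

By Lemma \ref{lem:alg}(i), $\eta^k=\sum_{l=1}^{m}c_{kl}\zeta^{kl}$, where $c_{kl}\ge0$ and the
$\zeta^{kl}$ are thresholds of the corresponding $\xi^j$. Let $(D_k)$ be admissible balls, and take a
grid of cubes of side $\varepsilon$. In the interior of each cube contained in $D_k$, place $m$ disjoint
balls of radius $\varepsilon/(3m)$. Define $\bw_\varepsilon$ to be a nonnegative multiple of $\zeta^{kl}$
on the $l$-th ball, and zero outside all the balls, in such a way that its mean over the cube is
$\eta^k$. By parts 4 and 5 and Lemma \ref{lem:zero}(i), $\bu\go\bw_\varepsilon$. These functions are
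uniformly bounded and converge weakly to $\sum_k\eta^k\one_{D_k}$. Lemma \ref{lem:zero}(iii) proves the
claim.

In particular, available lists are attainable, and $(R_1)$ preserves attainability.

\smallskip\noindent\emph{7. Rule $(R_2)$.} By part 6, the entries of an attainable list may be
multiplied by arbitrary positive numbers. We can therefore apply part 1 with the following fixed
profiles. One profile consists of constants on two disjoint balls, with integrals $\xi^j$ and
$\xi^{j+1}$. Each other profile is a constant on one ball, with the corresponding entry as its integral.
It follows that $(\dots,\xi^j+\xi^{j+1},\dots)$ is available, and hence attainable.

\smallskip\noindent\emph{8. Samples.} By parts 2 and 6, the values of $\bu$ at admissible Lebesgue points
form an attainable list. The mean of an integrable random vector in $\R^n$ belongs to the convex hull of
any set which contains the vector almost surely. So $\int\bu\varphi_j$ is a finite nonnegative
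combination of values of $\bu$ at Lebesgue points in $\{\varphi_j>0\}$, and these points can be chosen
distinct for distinct $j$. By parts 6 and 7, every sample of $\bu$ is attainable, and then so is every
list in $\LL(\bu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\mbox{}

\smallskip\noindent\fbox{\textbf{Step I:} $\supp\bX^\bx_T\subset\CC(\bx)$}
The set $\CC(\bx)$ is closed and contains $0$ and $\bx$. Multiplication by $e^\phi$, $\phi\in E$, does not
change the set of samples. By Lemma \ref{lem:inv}, it remains to check that
\begin{equation}\label{detinv}
S_t\,\CC(\bx)\subset\CC(\bx).
\end{equation}
For $d=1$ this is proved in the Appendix. For $d\ge2$ it follows from Lemma \ref{lem:alg}(iv), because
$S_t$ is odd and preserves order. Indeed, the resolvents $(I-hA)^{-1}$ preserve order for small $h$, as
one sees by testing the difference of two resolvent equations with $(u-v)^+$ in case (a), and with
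$(a(u)-a(v))^+$ in case (b).

\smallskip\noindent\fbox{\textbf{Step II:} $\CC(\bx)\subset\supp\bX^\bx_T$}
Let $\by\in\CC(\bx)$. The support is closed, so we may replace $\by$ by approximations. First, by
\eqref{detinv}, $S_t\by\in\CC(\bx)\cap V^n$ for almost every $t$. We may thus assume $\by\in L^2(\OO)^n$.
Next, cover $\OO$ up to a set of small measure by admissible balls $D_j$ of small radius, and let $\xi^j$
be the mean of $\by$ over $D_j$. The list $(\xi^j)$ is a limit of samples of $\by$, so it belongs to
$\LL(\bx)$. We may therefore assume
\[
\by=\sum_j\xi^j\one_{D_j},\qquad(\xi^j)\in\LL(\bx).
\]

By Lemma \ref{lem:alg}(iii), the set $G=\{\bu\in H^n:(\xi^j)\in\LL(\bu)\}$ is open. It contains $\bx$ and
$\by$. If $\bu\in G$, then $\by^0(t;\bu)\in G\cap V^n$ for almost every small $t$. By Lemma \ref{lem:key},
$\bu\go_t\by$ for these $t$, and hence for all $t$ in some interval $[0,t_0]$ with $t_0>0$. Taking
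$\bu=\bx$ and $\bu=\by$, and concatenating, we obtain $\bx\go_t\by$ for every $t\ge0$.

Given $\varepsilon>0$, choose $\delta<T/2$ so small that trajectories with $q=0$ which start within
$\delta$ of $\by$ remain within $\varepsilon$ of $\by$ for a time $2\delta$. Since $\bx\go_{T-\delta}\by$,
some control brings $\bx$ within $\delta$ of $\by$ at a time in $(T-2\delta,T)$. Continue with $q=0$. Then
$\|\by^q(T;\bx)-\by\|_H\le\varepsilon$, and Lemma \ref{lem:supp} gives $\by\in\supp\bX^\bx_T$.

\smallskip\noindent\fbox{\textbf{Step III:} viable sets}
For closed $K$, the equality $\PP(\bX^\bx_T\in K)=1$ means that $\supp\bX^\bx_T\subset K$, that is,
$\CC(\bx)\subset K$. This does not depend on $T>0$. Since the paths are continuous, the second assertion
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
The support formula follows from Theorem \ref{thm:all} and Lemma \ref{lem:alg}(iv). By Step III, both i)
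and ii) say that $K_{\Gamma(\bx)}\subset K$ for all $\bx\in K$. This is equivalent to iii), because
$\bx\in K_{\Gamma(\bx)}$, and $\bx\in K_\Gamma$ implies $K_{\Gamma(\bx)}\subset K_\Gamma$.

The condition in the corollary says that $(\Psi(x_i))_i\in K_{\Gamma(\bx)}$ for all tuples $\bx$. It holds
if $\Psi$ is odd and preserves order. For the converse, use the pairs $(x,-x)$, and the pairs $(x,x')$ with
$x\le x'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
The condition is sufficient, since $\bX^\bx_t\in V^n$ almost everywhere. Conversely, let $K'$ be the closure
of $K$ in $H^n$. By \eqref{dep} and the closedness of $K$ in $V^n$, we have $\bX^\bx_t\in K$ almost
everywhere for every $\bx\in K'$. In particular $K'$ is viable.

Let $\bx\in K'\cap V^n$. Write $X=\bX^\bx$ and $Y_s=e^{W_s-s\mu/2}\bx$. For any $g\in H^n$, It\^o's formula,
\eqref{mon} and Young's inequality give
\[
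\int_0^t\E\|X_s-Y_s\|_V^p\,ds\le C\int_0^t\E\Big[\|A(Y_s)-g\|_{V^*}^{p'}
+\|g\|_H\|X_s-Y_s\|_H+\|X_s-Y_s\|_H^2\Big]ds ,
\]
with $C$ independent of $g$. Divide by $t$ and let $t\to0$. The right side tends to
$C\|A(\bx)-g\|_{V^*}^{p'}$, which can be made arbitrarily small because $H$ is dense in $V^*$. Since
$Y_s\to\bx$ in $L^p(\Omega;V^n)$, we conclude that $t^{-1}\int_0^t\E\|X_s-\bx\|_V^p\,ds\to0$. As $X_s\in K$
almost everywhere, $\bx$ belongs to $K$.
\end{proof}

\begin{remark}
The construction of the controls uses nothing about $\mu$ except that $\mu\in E$. It therefore also solves a
deterministic problem. For $y'=A(y)+qy$, one control $q$ steers $n$ initial states $\bx$ simultaneously, in
any prescribed time $T>0$, arbitrarily close to any target in $\CC(\bx)$.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of \eqref{detinv} for $d=1$]
Let $\by\in\CC(\bx)$. We approximate $S_t\by$ by finite differences, and show that the discrete flow
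preserves $\LL(\bx)$.

\smallskip\noindent\emph{The scheme.} Put $J(r)=\int_0^ra$ and $I_j=((j-1)/N,j/N)$. Define a
finite-dimensional subspace of $H$, and a convex energy on it, by
\[
\begin{array}{lll}
\text{(a)}&u=\displaystyle\sum_{j=1}^Nu_j\one_{I_j},&
\mathcal E_N(u)=\displaystyle\frac1N\sum_{j=0}^NJ\big(N(u_{j+1}-u_j)\big),\\[12pt]
\text{(b)}&u=\displaystyle\frac1N\sum_{j=1}^{N-1}u_j\delta_{j/N},&
\mathcal E_N(u)=\displaystyle\frac1N\sum_{j=1}^{N-1}J(u_j).
\end{array}
\]
Coefficients outside the range of the sum defining $u$ are zero, and $\mathcal E_N=+\infty$ outside the
subspace. The equation $u'+\partial\mathcal E_N(u)\ni f(u)$ in $H$ reads
\begin{equation}\label{ode}
u_j'=G(u_j,u_{j-1})+G(u_j,u_{j+1})+f(u_j),
\end{equation}
where $G(r,r')=Na(N(r'-r))$ in case (a), and $G(r,r')=N^2(a(r')-a(r))$ in case (b). In case (b) we have used
that the gradient of $\mathcal E_N$ is minus the second derivative of the piecewise affine interpolant of the
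values $a(u_j)$. In both cases $G$ is continuous, nondecreasing in $r'$, and satisfies $G(-r,-r')=-G(r,r')$.

\smallskip\noindent\emph{Convergence.} The energies $\mathcal E_N$ converge in the sense of Mosco to
$\mathcal E(u)=\int J(\partial_zu)$ in case (a), and to $\mathcal E(u)=\int J(u)$ in case (b), with domain $V$.
For the lower bound, write $\mathcal E_N(u)$ as the same integral for the piecewise affine interpolant at the
midpoints in case (a), and for the step function with values $u_j$ in case (b). Along a sequence of bounded
energy, these interpolants are bounded in $W^{1,p}(\R)$, respectively $L^p$, and have the same limit as the
sequence, so weak lower semicontinuity applies. For the upper bound, take the nodal values of a function in
$C^\infty_c(0,1)$, and use density in $V$.

Mosco convergence implies convergence of the resolvents of the subdifferentials \cite[Chapter 3]{Att}. This
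in turn implies locally uniform convergence in $H$ of the solutions of $u'+\partial\mathcal E_N(u)\ni g$, for
fixed $g\in L^1_{\rm loc}([0,\infty);H)$ and convergent initial data in the domains
\cite[Theorem 3.16]{Bre}. Take $g=f(S_\cdot y)$ and use Gronwall's lemma. We find that the solutions of
\eqref{ode} converge to $S_ty$ whenever their initial data converge to $y$ in $H$.

\smallskip\noindent\emph{Initial data.} In case (a), let $\xi^j$ be the mean of $\by$ over $I_j$. In case (b),
write $\by=\partial_z\bv$ with $\bv\in L^2(0,1)^n$, and choose Lebesgue points $b_j\in I_j$ of $\bv$ such that
\[
\int_{I_j}|\bv-\bv(b_j)|^2\le N\int_{I_j}\int_{I_j}|\bv(z)-\bv(z')|^2\,dz\,dz' .
\]
Then $\sum_j\bv(b_j)\one_{I_j}\to\bv$ in $L^2$, and we put $\xi^j=N(\bv(b_{j+1})-\bv(b_j))$. In both cases the
discrete states with coefficients $(\xi^j)$ converge to $\by$ in $H^n$. The list $(\xi^j)$ is a limit of
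samples of $\by$, and so belongs to $\LL(\bx)$.

\smallskip\noindent\emph{Invariance.} Let $\LL_N$ be the closed set of lists in $\LL(\bx)$ which have this
length. Apply \eqref{ode} to each of the $n$ coordinates. The resulting vector field on lists is a sum of fields
which move a single entry $\xi$. The velocity is $g(\xi,\xi')$, where $\xi'$ is an adjacent entry or $0$, and
$g(r,r')$ is either $G(r,r')$ or $f(r)$.

We show that each of these fields is tangent to $\LL_N$. Fix $\varepsilon>0$ so small that $\ell(\xi)<0$ implies
$\ell(\xi+\varepsilon\xi')<0$ for all $\ell\in\Lambda$. Let $\ell\in\Lambda$ satisfy
$\ell(\xi+\varepsilon\xi')\ge0$. Then either $\ell(\xi)>0$, or $\ell(\xi)=0$ and $\ell(\xi')\ge0$. In the second
case $\ell(g(\xi,\xi'))\ge0$, because $g$ is odd and nondecreasing in its second argument. Therefore
\[
\xi+t\,g(\xi,\xi')\in[\xi+\varepsilon\xi']\quad\text{for small }t>0 .
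\]
The rules allow us to replace $\xi$ first by $\xi+\varepsilon\xi'$, and then by $\xi+t\,g(\xi,\xi')$, leaving the
other entries unchanged. This proves tangency.

The full field is continuous, and at each point of $\LL_N$ it lies in the convex hull of the contingent cone. By
Nagumo's theorem in its convexified form \cite[Chapter 3]{Aub}, each point of $\LL_N$ is the starting point of a
local solution which stays in $\LL_N$. Solutions of \eqref{ode} are global and unique forward in time, by
monotonicity. Hence $\LL_N$ is invariant.

Finally, each sample of a discrete state is obtained from its list of coefficients by $(R_1)$ and $(R_2)$. So the
discrete solutions stay in the closed set $\CC(\bx)$, and so does their limit $S_t\by$.
\end{proof}

\begin{remark}\label{rem:CIR}
We have not used the criterion of \cite[Theorem 3.1]{CIR}, because its sufficiency part needs a further hypothesis.
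The contingent set there allows errors which are small in $V^*$, so the condition holds for every closed subspace of
$V$ which is dense in $V^*$. One such subspace is $K=\{u\in H^1_0(0,1):\int_0^1u=0\}$. It contains
$\sin\pi z-3\sin3\pi z$, and the solution of the Dirichlet heat equation with this datum and no noise leaves $K$
at once.
\end{remark}

\end{document}
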